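# Basis Identification from K+1 Quantised Sparse Samples

Claude

*Autonomous unpublished manuscript*

**Abstract—** A basis Φ of ℝ^K cannot be identified from K training signals. We show that one more signal is enough when the data Y = ΦX are noiseless and the coefficients are quantised. Let X have i.i.d. entries from a fixed symmetric integer law with an atom at zero, an exponential moment and values of greatest common divisor one. With probability at least 1 − e^{−cK}, simultaneously for all bases, the pair (Φ, X) is then the unique global ℓ₁ minimiser among factorisations with integer coefficients, up to signed permutation. For any fixed non-constant law on a known finite integer alphabet, the factorisation itself is unique with the same probability. No efficient algorithm is claimed. For random signs, our result says that the span of n − 1 random vertices of the n-cube contains no vertex other than these and their negatives, except with exponentially small probability. Combined with an estimate of Tikhomirov, this shows that an n × n random sign matrix is singular with probability (2 + o(1))n²2^{−n}.

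**Keywords:** basis identification, ℓ₁ minimisation, quantised coefficients, random integer matrices

## I. INTRODUCTION

Training signals are a limited resource. Before designing an algorithm that learns a sparsifying basis, one would like to know how many signals it takes to determine that basis at all.

Gribonval and Schnass [1], [2] proved that of the order of K log K Bernoulli–Gaussian signals make a sufficiently incoherent basis a local minimum of an ℓ₁ criterion. The local theory was sharpened in [3], and [4] shows that the generating basis need not be the global minimum. For arbitrary bases, Spielman, Wang and Wright [5] proved uniqueness of the sparsest factorisation from O(K log K) sufficiently sparse Bernoulli–subgaussian signals. Efficient recovery from that many signals is possible with O(√K) active atoms per signal [6], [7]. Deterministic conditions are given in [8].

Our starting point is three remarks in [1]. Its authors ask which coefficient matrices give a global ℓ₁ minimum for *every* basis. They point out that K + 1 signals are the absolute minimum. They also suggest replacing Gaussian amplitudes by ±1. We show that these remarks fit together. For a fixed sparse model with quantised amplitudes, and with integrality of the coefficients fixing the scale, exactly K + 1 noiseless signals identify every basis.

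For discrete coefficients, uniqueness is a question about the discrete vectors in a random subspace, as observed for binary factorisations in [9]. Odlyzko [10] showed that the span of K random sign vectors in ℝ^N is unlikely to contain a new sign vector when K ≤ N − 10N/log N. Kahn, Komlós and Szemerédi [11] reached K ≤ N − C for a large constant C, leaving the hyperplane case K = N − 1 open. We obtain an exponentially small bound in that case, for every fixed non-constant law on a finite integer alphabet.

The hyperplane case is tied to the conjecture that a random sign matrix is singular essentially only when two rows or two columns agree up to sign. Tikhomirov [12] found the exponential rate. Jain, Sah and Sawhney [13] proved the corresponding conjecture for finitely supported laws that are not uniform on their support. We obtain the case of uniform signs as a by-product. Preprints of Irmatov [14] announce sharp asymptotics for both sign problems by a different method. We have not verified them and do not use them.

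Section II describes the criterion and Section III gives a deterministic identifiability condition. Section IV contains the model, the theorems and their proofs. Section V discusses what remains open.

## II. BASIS LEARNING VIA INTEGER ℓ₁-MINIMISATION

We observe Y = ΦX, where Φ is an invertible K × K matrix and X is K × N. We write x^k for the rows and x_n for the columns of X, and ‖X‖₁ for the sum of the moduli of its entries.

Any ℓ₁ criterion needs a constraint that stops the coefficients from shrinking while the atoms grow. In [1] the atoms have unit norm. For quantised coefficients the quantisation step provides a scale. Taking it to be one leads to

$$\min\ \|X'\|_1\quad\text{subject to}\quad Y=\Phi'X',\quad \Phi'\in\mathbb R^{K\times K},\quad X'\in\mathbb Z^{K\times N}. \tag{1}$$

This criterion uses no knowledge of the sparsity level or of the distribution of the amplitudes. If the coefficients are known to lie in a finite set 𝒜 ⊂ ℤ, we can instead ask for any solution of

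$$Y=\Phi'X',\qquad \Phi'\in\mathbb R^{K\times K},\qquad X'\in\mathcal A^{K\times N}. \tag{2}$$

We say that a problem *identifies* Φ if all its solutions have the form (ΦP⁻¹, PX) with P a signed permutation matrix.

Fewer than K + 1 signals are useless. If X has rank less than K, then Y does not determine Φ even when X is known. If N = K and X is invertible, every invertible X′ gives a factorisation, and X′ = I solves (1).

Quantisation is also essential at N = K + 1. Every hyperplane is spanned by vectors with at most two non-zero entries, so sparsity alone cannot single out X.

## III. GLOBAL IDENTIFIABILITY CONDITIONS FOR BASIS LEARNING

Let ℒ(X) be the set of integer vectors in the real row space of X.

**Theorem 3.1:** Let X be an integer matrix of rank K.

a) Suppose that every v ∈ ℒ(X) other than 0, ±x¹, …, ±x^K satisfies ‖v‖₁ > max_k ‖x^k‖₁. Then (1) identifies every basis Φ.

b) Suppose that X has entries in 𝒜, and that every non-zero v ∈ ℒ(X) ∩ 𝒜^N is a row of X up to sign. Then (2) identifies every basis Φ.

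*Proof:* Since Y has rank K, the rows of any feasible X′ are linearly independent elements of ℒ(X). Those that equal some ±x^k therefore involve distinct indices k. In case b) all rows are of this kind. In case a) any other row is strictly longer than every row of X, so its presence forces ‖X′‖₁ > ‖X‖₁. Finally, X′ = PX implies Φ′ = ΦP⁻¹. ∎

Neither condition involves Φ, so coherence plays no role.

## IV. PROBABILISTIC ANALYSIS

### A. The Model

The entries of X are independent copies of a non-constant, integer-valued random variable ξ with 𝔼e^{τ|ξ|} < ∞ for some τ > 0. The law of ξ does not depend on K. We denote by h the greatest common divisor of the differences of its values.

In the *sparse model*, ξ = εg. The indicator ε equals one with probability p ∈ (0,1). The independent amplitude g is symmetric and non-zero, and its values have greatest common divisor one. Then h = 1. The basic example is g = ±1.

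For a random column x and a fixed vector a we put

$$\rho(a)=\sup_r\ \mathbb P(\langle a,x\rangle=r).$$

Throughout, K is sufficiently large and c denotes a positive constant that may change from line to line. Both depend only on the law of ξ and on the fixed parameters of the statement at hand.

### B. Arithmetic Inspiration

There are exponentially many candidates for a spurious row v. The first K signals determine the vector a with aᵀX = v, so only one signal is left to refute each candidate. The randomness of a single signal is too small for a direct union bound.

The way out is to read the equation aᵀX = v modulo one. Every ⟨a, x_n⟩ is an integer. If the columns generate ℤ^K, then a must itself be an integer vector. If they generate a subgroup of small index, then a has a small denominator. Such vectors are so special that the probability of meeting one beats any prescribed exponential, unless they are sparse.

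This is where the extra signal acts. The index of the lattice generated by K columns is a determinant, which is typically enormous. For K + 1 columns and h = 1, Nguyen and Wood [15] showed that the index is bounded in probability. We need a bound on the denominators that fails only with exponentially small probability, and we prove one below.

The tools are Halász's level sets [16] and the exchange of random vectors for sparser ones from [11], in the form used by Tao and Vu [17]. These were adapted to finite quotients in [18] and [15]. From [15] we also borrow the observation that a non-zero minor leaves only few primes to examine.

### C. Main Theorems

**Theorem 4.1:** In the sparse model, let N ≥ K + 1. With probability at least 1 − e^{−cK}, the matrix X is such that (1) identifies every basis Φ.

**Theorem 4.2:** Let ξ have finite support 𝒜 ⊂ ℤ, and let N ≥ K + 1. With probability at least 1 − e^{−cK}, the matrix X has rank K and every non-zero vector of 𝒜^N in its row space is a row of X up to sign. In particular, (2) identifies every basis Φ.

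Each outlier costs exactly two further signals.

**Corollary 4.3:** In the setting of Theorem 4.2 there is c′ > 0 such that, for f ≤ c′K and N = K + 1 + 2f, the following holds with probability at least 1 − e^{−cK}. For every basis Φ and every corruption of at most f signals, any Φ′ that represents at least N − f of the signals with coefficients in 𝒜 equals Φ up to signed permutation. With N = K + 2f this conclusion fails with high probability.

These results follow from a description of all short vectors in ℒ(X).

**Theorem 4.4:** Let ξ be as in Subsection A. For every R > 0 there are constants s and c > 0 such that, for all N ≥ K + 1, the following holds with probability at least 1 − e^{−cK}. The matrix X has rank K, and every v ∈ ℒ(X) with ‖v‖₁ ≤ RN has the form v = aᵀX, where a has at most s non-zero entries and ha ∈ ℤ^K.

The last theorem, and only that one, uses the following estimate of Tikhomirov.

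**(T)** For every ε > 0 and all large n, the probability that an (n − 1) × n matrix of independent uniform signs has rank n − 1 and a kernel vector a ≠ 0 with ρ(a) > (1/2 + ε)^n is at most (1/2 + ε)^n.

This is established in [12] in the course of proving Theorem A there, by treating separately the compressible normal vectors and the incompressible ones with large threshold. See also [13].

**Theorem 4.5:** An n × n matrix S_n of independent uniform signs satisfies

$$\mathbb P(\det S_n=0)=2n(n-1)2^{-n}+O(2^{-n}e^{-cn}).$$

### D. Skeleton of the Proof – Probability Split

We first reduce Theorem 4.4 to N = K + 1. Form B = ⌊N/(K+1)⌋ disjoint blocks of K + 1 columns, and call a block good if it satisfies the theorem with 4R in place of R. By Markov's inequality, at least B/2 blocks are good with probability at least 1 − 2e^{−cK}. If ‖v‖₁ ≤ RN, the restriction of v to some good block has norm at most 2RN/B ≤ 4R(K+1). That block gives the conclusion. From now until the end of Subsection E, we take N = K + 1.

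Dividing ξ by a common factor changes neither ℒ(X) nor the vector ha. We may therefore assume that the values of ξ have greatest common divisor one. Fix one such value b and write ξ = b + hη. Then gcd(b,h) = 1, and the support of η contains 0 and generates ℤ.

All columns of X lie in the lattice

$$\Lambda_0=h\mathbb Z^K+\mathbb Z\mathbf 1,$$

which has the basis he₁, …, he_{K−1}, **1**. In the sparse model, Λ₀ = ℤ^K.

A *character* is a homomorphism t: Λ₀ → ℝ/ℤ. Its coordinates are t_i = t(he_i) for 1 ≤ i ≤ K, and its *weight* is the number of non-zero coordinates. The central object is the group

$$\Gamma=\{t:\ t(x_n)=0\text{ for all }n\},$$

which is finite when X has rank K. A group of characters is called *spread* if all its non-zero elements have weight greater than γK. The constant γ is fixed by the first of the following three propositions.

**Proposition 4.6:** There is γ ∈ (0, 1/100], depending only on ξ, such that the following event 𝒢 has probability at least 1 − e^{−cK}: all entries of X are at most K in modulus, X has rank K, and Γ is spread.

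**Proposition 4.7:** For every δ > 0, with probability at least 1 − e^{−cK}, every element of Γ has order less than 2e^{δK}.

**Proposition 4.8:** For every M ≥ 1 there are s and δ₀ > 0 with the following property. For each fixed v ∈ ℤ^N, the probability that X has rank K and aᵀX = v for some a ∈ ℚ^K with more than s non-zero entries and ρ(a) ≥ e^{−δ₀K} is at most 2e^{−MK}.

We also use a special case of the main theorem of [19]. If A is a K × K matrix with i.i.d. non-constant integer entries of finite variance, then

$$\mathbb P\big(\sigma_{\min}(A)\le u/\sqrt K\big)\le Cu+2e^{-cK}\qquad(u\ge0). \tag{3}$$

*Proof of Theorem 4.4:* The number of v ∈ ℤ^N with ‖v‖₁ ≤ RN is at most

$$e^{RN}\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)^N\le(3e^R)^N.$$

Apply Proposition 4.8 with M = R + 3. By a union bound, its event occurs for none of these v, except with probability e^{−cK}.

Put δ = δ₀/3. At the same cost in probability, we may assume 𝒢, the conclusion of Proposition 4.7 and, by (3), that ‖aᵀX‖₂ ≥ e^{−δK}‖a‖₂ for all a.

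Let v = aᵀX be an integer vector with ‖v‖₁ ≤ RN. The character t = ⟨a, ·⟩ mod 1 belongs to Γ, so its order d is less than 2e^{δK}. Hence y = dha is an integer vector, and

$$\|y\|_1\le 2h\sqrt K\,RN\,e^{2\delta K}.$$

For an independent column x, the integer ⟨y,x⟩ has modulus at most 2‖y‖₁𝔼|ξ| with probability at least 1/2. By the pigeonhole principle, ρ(a) = ρ(y) ≥ e^{−δ₀K}.

It follows that a has at most s non-zero entries. Thus t has weight at most s ≤ γK. Since Γ is spread, t = 0, and so ha ∈ ℤ^K. ∎

### E. Estimating the Individual Probabilities

We use Odlyzko's elementary bound repeatedly. Suppose a random vector over a field has L independent coordinates, each with all atoms at most β. Then it lies in a given affine subspace of dimension r with probability at most β^{L−r}, because some r coordinates determine the others.

Finitely many values of η, including 0, already generate ℤ, and no residue class modulo a prime contains all of them. So there is β < 1 that bounds all atoms of η, over ℚ and modulo every prime.

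*Proof of Proposition 4.6:* The bound on the entries follows from the exponential moment, and the rank from (3).

If t ∈ Γ has weight zero, then t(h**1**) = 0 and t(b**1**) = t(x₁) = 0. Hence t(**1**) = 0 and t = 0.

Now suppose that the non-zero coordinates of t ∈ Γ form a set S of size j, with 1 ≤ j ≤ γK. Writing x_{in} = b + hη_{in}, we have

$$t(b\mathbf 1)+\sum_{i\in S}t_i\eta_{in}=0\qquad\text{for all }n.$$

Let H be the matrix consisting of a row of ones and the rows (η_{in})_n for i ∈ S. Its columns do not generate ℤ^{j+1}. Its rows are therefore dependent modulo some prime q.

Split the columns of H into two halves, each of size at least K/2. Over ℚ or a fixed prime field, a given half has dependent rows with probability at most jβ^{K/2−j}. If the first half has full rational rank and entries at most 2K in modulus, it has a non-zero maximal minor with at most K² prime factors. The prime q must be one of them, and the second half is independent of this list. The remaining failure probability is therefore at most

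$$\sum_{1\le j\le\gamma K}\binom Kj(1+K^2)\,j\,\beta^{K/2-j}.$$

This is at most e^{−cK} if γ is small enough. ∎

**Fourier bounds.** There is κ ∈ (0,1] such that

$$|\mathbb E e^{2\pi iu\eta}|\le e^{-\kappa\sin^2\pi u}\qquad(u\in\mathbb R). \tag{4}$$

Indeed, for an independent copy η′ we have 1 − |𝔼e^{2πiuη}|² = 2𝔼 sin²(πu(η − η′)). The number 1 is an integer combination of finitely many values of η − η′, and |sin| is subadditive. So this expression is at least 2κ sin²πu for some κ > 0.

For a character t and a finite group G of characters, define

$$|t|^2=\sum_{i=1}^K\sin^2\pi t_i,\qquad \Theta(G)=\sum_{t\in G}e^{-\kappa|t|^2},\qquad \rho(G)=\frac{\Theta(G)}{|G|}.$$

The function |·| satisfies the triangle inequality, and Θ increases with G. The common kernel G^⊥ ⊂ Λ₀ has index |G| and determines G. Fourier inversion and (4) give

$$\mathbb P(x\in w+G^\perp)\le\rho(G)\qquad(w\in\Lambda_0). \tag{5}$$

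**Sparser comparison vectors.** Fix M ≥ 1 and put m = ⌊K/2⌋. Choose an integer λ, depending only on M, with

$$2^{K+1}(13/\lambda)^m\le e^{-MK}.$$

Set

$$\mu=\frac{\kappa}{4\lambda^2},\qquad \delta_0=\gamma\mu.$$

Let z have independent entries equal to h and to −h with probability μ/2 each, and to 0 otherwise. Let z₁, …, z_m be independent copies of z, independent of X. Fourier inversion gives

$$\mathbb P(z\in G^\perp)=\frac1{|G|}\sum_{t\in G}\prod_{i=1}^K(1-2\mu\sin^2\pi t_i). \tag{6}$$

**Lemma 4.9:**

a) Let G be finite and spread, with Θ(G) ≥ 1.1 and ρ(G) ≥ e^{−δ₀K}. Let q be a prime. With probability at least (λρ(G)/13)^m, the vectors z₁, …, z_m lie in G^⊥ and are linearly independent in Λ₀/qΛ₀.

b) Let a ∈ ℚ^K have more than γK non-zero entries, with ρ(a) ≥ e^{−δ₀K}. With probability at least (λρ(a)/13)^m, the vectors z₁, …, z_m are orthogonal to a and linearly independent over ℚ.

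*Proof:* Let G be any finite spread group. Put

$$T_u=\{t\in G:|t|^2\le u\},\qquad \nu(u)=|T_u|-1,\qquad u_0=\frac{\gamma K}{2\lambda^2}.$$

The λ-fold sumset of T_u is contained in T_{λ²u}. It contains 0, and hence contains its own stabiliser.

For t ≠ 0 in G, the average of |·|² over the cyclic group ⟨t⟩ is half the weight of t, which exceeds γK/2. For u ≤ u₀ the stabiliser is therefore trivial. Kneser's theorem [20] then says that the sumset has at least λ|T_u| − (λ − 1) elements. Thus

$$\nu(\lambda^2u)\ge\lambda\nu(u)\qquad(u\le u_0).$$

The product in (6) is at least e^{−4μ|t|²} = e^{−κ|t|²/λ²}. Consequently

$$|G|\,\mathbb P(z\in G^\perp)\ge\int_0^\infty\kappa e^{-\kappa u}\nu(\lambda^2u)\,du\ge\lambda\int_0^{u_0}\kappa e^{-\kappa u}\nu(u)\,du\ge\lambda\big(\Theta(G)-1-|G|e^{-\kappa u_0}\big).$$

Since κu₀ = 2δ₀K, this reads

$$\mathbb P(z\in G^\perp)\ge\lambda\big(\rho(G)-|G|^{-1}-e^{-2\delta_0K}\big). \tag{7}$$

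In case a), ρ(G) − |G|⁻¹ ≥ ρ(G)/11. So the right side of (7) is at least λρ(G)/12.

Condition on the last entry of z and apply Odlyzko's bound in the given basis of Λ₀. This shows that z falls into a fixed subspace of Λ₀/qΛ₀ of dimension less than m with probability at most (1 − μ)^{K−m} ≤ e^{−2δ₀K}. Hence each z_i lies in G^⊥ and outside the span of its predecessors with conditional probability at least λρ(G)/13.

In case b), scale a to an integer vector. Take a prime q larger than both h‖a‖₁ and e^{2δ₀K}, and let G be generated by ⟨a,·⟩/q. This group is spread and has order q. By (5), ρ(G) ≥ ρ(a). Moreover, z ∈ G^⊥ exactly when ⟨a,z⟩ = 0. So (7) gives ℙ(⟨a,z⟩ = 0) ≥ λρ(a)/12, and we finish as before, working over ℚ. ∎

The next lemma turns this gain into a probability bound. For a set J of m column indices, the *mixed family* consists of z₁, …, z_m and the x_n with n ∉ J.

**Lemma 4.10:** Consider at most K + 1 independent columns x_n. For each ω in a countable set, suppose we are given ρ_ω > 0 and the following events:

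- an event E_ω, depending on the columns, which confines each x_n to a fixed set of probability at most ρ_ω;
- an event Z_ω, depending on the z_i, of probability at least (λρ_ω/13)^m;
- for every J, an event F_{ω,J}, depending only on the mixed family.

If E_ω ∩ Z_ω ⊂ ⋃_J F_{ω,J} for all ω, then

$$\sum_\omega\mathbb P(E_\omega)\le e^{-MK}\max_J\sum_\omega\mathbb P(F_{\omega,J}).$$

*Proof:* The m columns indexed by J are independent of F_{ω,J}. Therefore

$$\mathbb P(E_\omega)\,\mathbb P(Z_\omega)\le\rho_\omega^m\sum_J\mathbb P(F_{\omega,J}).$$

Divide by ℙ(Z_ω), sum over ω, and note that there are at most 2^{K+1} sets J. ∎

*Proof of Proposition 4.8:* First consider the vectors a with more than γK non-zero entries and ρ(a) ≥ e^{−δ₀K}. Let E_a be the event that X has rank K and aᵀX = v. Let Z_a be the event in Lemma 4.9 b). Let F_{a,J} be the event that the mixed family has rank K and satisfies ⟨a,z_i⟩ = 0 and ⟨a,x_n⟩ = v_n.

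On E_a ∩ Z_a, the z_i can be completed to a basis by K − m columns, so some F_{a,J} occurs. For fixed J, these events are disjoint as a varies. Lemma 4.10 bounds the total probability by e^{−MK}.

Now suppose that a has j non-zero entries, with s < j ≤ γK. Scale a to an integer vector. Then (4) and Hölder's inequality give

$$\rho(a)\le\int_0^1e^{-\kappa j\sin^2\pi u}\,du\le(\kappa j)^{-1/2}.$$

Choose the support of a, and j columns whose restrictions to it are linearly independent. These columns and v determine a. Each remaining column satisfies its equation with probability at most (κj)^{−1/2}. The total probability is at most 2^{K+N}(κs)^{−K/4}, which is below e^{−MK} for large s. ∎

It remains to prove Proposition 4.7. From here on we use the constants λ, μ and δ₀ belonging to M = 1.

Call a finite group of characters *flat* if all its non-zero elements satisfy |t|² > K/4. If G is flat of order d ≤ e^{δ₀K}, then (5) and (6) give

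$$\max\{\mathbb P(x\in G^\perp),\ \mathbb P(z\in G^\perp)\}\le\frac1d+e^{-2\delta_0K}\le\frac{1+1/K}{d}. \tag{8}$$

Exchanging vectors requires a field, whereas the orders in Γ may be composite. We therefore enlarge a flat group by one prime at a time.

**Lemma 4.11:** Fix δ ∈ (0, δ₀], and let G′ be a flat group of order d ≤ e^{δ₀K}. Let ℬ(G′,δ) be the event that 𝒢 holds, G′ ⊂ Γ, and for some prime q the group

$$G=\{t\in\Gamma:\ qt\in G'\}$$

is strictly larger than G′ and satisfies ρ(G) < e^{−δK} or Θ(G) ≥ 1.1. Then

$$\mathbb P(\mathcal B(G',\delta))\le d^{-K}e^{-\delta K/2}.$$

*Proof:* Write Λ′ = (G′)^⊥. On this event the columns lie in Λ′, and

$$G^\perp=X\mathbb Z^N+q\Lambda'\ne\Lambda'.$$

Say that a family of vectors *certifies* (q,G) if its entries are at most K in modulus, it has rational rank K, and together with qΛ′ it generates G^⊥. We make two observations.

First, a family certifies at most K² pairs with G^⊥ properly contained in Λ′. Indeed, q must divide the index in Λ′ of the lattice generated by the family. That index is at most the modulus of a non-zero K × K minor, hence at most K^{2K}. Given q, the family determines G.

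Second, vectors that are independent in Λ′/qΛ′ are independent over ℚ. Any independent set in G^⊥/qΛ′ can thus be completed by columns of X, first to a basis of G^⊥/qΛ′ and then to a basis of ℚ^K. If the initial vectors have entries at most K in modulus, the resulting K vectors certify (q,G).

*Case 1: ρ(G) < e^{−δK}.* By the second observation, some K columns certify (q,G). There are K + 1 choices for these columns. By (8), they lie in Λ′ with probability at most 3d^{−K}. They then leave at most K² pairs. For each such pair, the remaining column lies in G^⊥ with probability less than e^{−δK}. This case has probability at most

$$3(K+1)K^2d^{-K}e^{-\delta K}.$$

*Case 2: ρ(G) ≥ e^{−δK} and Θ(G) ≥ 1.1.* Here G is spread, because G ⊂ Γ. Apply Lemma 4.10 to all pairs ω = (q,G) in which G is finite, spread, strictly contains G′ and satisfies these two inequalities.

Let E_ω say that the columns certify ω. Let Z_ω be the event of Lemma 4.9 a). Let F_{ω,J} say that the mixed family certifies ω. For vectors of Λ′, independence in Λ₀/qΛ₀ implies independence in Λ′/qΛ′. So the second observation gives the required inclusion.

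By the first observation and (8), Σ_ω ℙ(F_{ω,J}) ≤ 3K²d^{−K}. This case therefore has probability at most 3K²d^{−K}e^{−K}.

Adding the two bounds proves the lemma. ∎

*Proof of Proposition 4.7:* We may assume δ ≤ δ₀/5. Put Q = 2e^{δK}, so that Q² ≤ e^{δ₀K}. Exactly d^K characters are annihilated by a given integer d ≥ 1. We assume 𝒢 and exclude four events.

*(i) The event ℬ({0},δ).* Its probability is at most e^{−δK/2}.

*(ii) The event that ℬ(G′,δ₀) occurs for some flat cyclic G′ of order at most Q².* There are at most d^K cyclic groups of order d. By Lemma 4.11 the probability is at most Q²e^{−δ₀K/2} ≤ 4e^{−δ₀K/10}.

*(iii) The event that Γ contains some t ≠ 0 of order at most Q² with |t|² ≤ K/4 and Θ(⟨t⟩) < 1.1.* Let t be uniform among the characters annihilated by d ≥ 2. Its first K − 1 coordinates are independent, and each sin²πt_i has mean 1/2. By Hoeffding's inequality, at most d^K e^{−(K−3)/8} of these characters satisfy |t|² ≤ K/4. By (5), the event has probability at most

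$$\sum_{2\le d\le Q^2}d^Ke^{-(K-3)/8}(1.1/d)^{K+1}\le e^{-cK},$$

since log 1.1 < 1/8.

*(iv) The event that Γ contains a flat cyclic group with order in [Q, Q²].* There are at most d^K/φ(d) cyclic groups of order d, where Euler's function satisfies φ(d) ≥ √(d/2). By (8), the probability is at most

$$\sum_{d\ge Q}\frac{d^K}{\varphi(d)}\cdot\frac{3}{d^{K+1}}=O(Q^{-1/2}).$$

Suppose that none of these events occurs. If a prime q divides |Γ|, the exclusion of (i) shows that G = {t ∈ Γ : qt = 0} satisfies

$$q\le|G|=\Theta(G)/\rho(G)<1.1\,e^{\delta K}<Q.$$

Next, every cyclic subgroup of Γ of order at most Q² is flat. Otherwise, choose a non-zero t ∈ Γ of smallest order subject to |t|² ≤ K/4. Its order is at most Q². Let q be a prime dividing that order. By minimality, G′ = ⟨qt⟩ is flat. By the exclusion of (iii), Θ(⟨t⟩) ≥ 1.1. The group {u ∈ Γ : qu ∈ G′} contains ⟨t⟩, so it is strictly larger than G′ and has Θ ≥ 1.1. This contradicts the exclusion of (ii).

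Finally, suppose that Γ has an element of order at least Q. All prime factors of that order are less than Q, so some multiple of the element has order in [Q, Q²]. It generates a flat group, contradicting the exclusion of (iv). ∎

This completes the proof of Theorem 4.4.

### F. From Short Vectors to Identifiability

*Proof of Theorem 4.1:* Put α = 𝔼|ξ|, and choose ε ∈ (0,1) with (1 − ε)²(2 − p) > 1 + ε. By Chernoff's bound, all rows satisfy ‖x^k‖₁ ≤ (1 + ε)αN, except with probability Ke^{−cN}.

Apply Theorem 4.4 with R = 2α. To check Theorem 3.1 a), it remains to consider v = aᵀX, where a is an integer vector with at most s non-zero entries, different from 0 and from every ±e_k.

If a has one non-zero entry, then 𝔼|⟨a,x⟩| ≥ 2α. If it has at least two, symmetry and Jensen's inequality give, for independent copies ξ₁ and ξ₂,

$$\mathbb E|\langle a,x\rangle|\ge\mathbb E\max(|\xi_1|,|\xi_2|)\ge(2-p)\alpha.$$

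Let w have s independent entries distributed as ξ. Since a ↦ 𝔼|⟨a,w⟩| is a norm on ℝ^s, there is a finite set W of values of w such that

$$\mathbb E\big[|\langle a,w\rangle|\,1_{w\in W}\big]\ge(1-\varepsilon)\,\mathbb E|\langle a,w\rangle|\qquad(a\in\mathbb R^s).$$

Except with probability K^s|W|e^{−cN}, each pattern in W occurs in each submatrix of s rows at least 1 − ε times as often as expected. All the remaining vectors then satisfy

$$\|a^TX\|_1\ge(1-\varepsilon)^2(2-p)\alpha N>\max_k\|x^k\|_1.\qquad∎$$

*Proof of Theorem 4.2:* Apply Theorem 4.4 with R equal to the largest modulus in 𝒜. Except with exponentially small probability, every submatrix of s rows contains every pattern of 𝒜^s as a column.

If aᵀX ∈ 𝒜^N is non-zero, the sumset of the sets a_i𝒜 with a_i ≠ 0 is therefore contained in 𝒜. A sum of two or more such sets has at least 2|𝒜| − 1 > |𝒜| elements. So a has a single non-zero entry a_k, and a_k𝒜 = 𝒜. Comparing largest moduli gives a_k = ±1. Now apply Theorem 3.1 b). ∎

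*Proof of Corollary 4.3:* For small c′, a union bound shows that Theorem 4.2 holds for every set of K + 1 columns. Any N − f signals include at least K + 1 uncorrupted ones, and these identify Φ.

For the converse, let N = K + 2f. With high probability the first K columns of X form an invertible matrix A. Choose an invertible A′ ∈ 𝒜^{K×K} that is not a signed row permutation of A. This is possible for large K, since by (3) most matrices in 𝒜^{K×K} are invertible. Put Φ′ = ΦA(A′)⁻¹, and replace f of the other signals by signals generated from Φ′. Then both bases represent at least N − f signals. ∎

### G. Singular Sign Matrices

*Proof of Theorem 4.5:* Let 𝒟 be the event that two rows or two columns of S_n agree up to sign. It is a union of 2n(n − 1) events of probability 2^{−n}, whose pairwise intersections have probability O(4^{−n}). Hence

$$\mathbb P(\mathcal D)=2n(n-1)2^{-n}+O(n^44^{-n}).$$

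Take r random sign rows of length n and one further independent row w. Let π_r be the probability that the following all hold:

- the r rows are linearly independent;
- the matrix they form has no two columns equal up to sign;
- w lies in their span, but equals none of them up to sign.

Suppose that S_n has rank n − u with u ≥ 1, and that 𝒟 fails. A basis among its rows, together with one other row, has these three properties. Each of the remaining u − 1 rows lies in the span with probability at most 2^{−u}. Therefore

$$\mathbb P(\det S_n=0,\ \mathcal D^c)\le\sum_{u=1}^{n-1}\binom nu2^{-u(u-1)}\pi_{n-u}.$$

Appending n − 1 − r fresh rows to r linearly independent ones gives rank n − 1 with probability at least ∏_{j≥2}(1 − 2^{−j}) ≥ 1/2. When it does, the three properties persist. So π_r ≤ 2π_{n−1}, and

$$\mathbb P(\det S_n=0,\ \mathcal D^c)\le e^{O(\log^2n)}\,\pi_{n-1}. \tag{9}$$

To bound π_{n−1}, let a be the normal vector of the n − 1 rows. The second property means that a has at least three non-zero entries. Given the rows, w lies in their span with probability at most ρ(a). We use the constants of Subsection E for uniform signs, with M = 1 and dimension n, and distinguish four cases.

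*Case 1: a has j non-zero entries, with 3 ≤ j ≤ γn.* Its support and j − 1 of the rows determine a up to scale. By the Erdős–Littlewood–Offord inequality [20],

$$\rho(a)\le2^{-j}\binom j{\lfloor j/2\rfloor}\le\frac38.$$

The other n − j rows are orthogonal to a. So this case has probability at most

$$\Big(\sum_{j\le n/100}\binom nj\Big)^2(3/8)^{0.99n}\le e^{-0.85n}.$$

*Case 2: a has more than γn non-zero entries and ρ(a) ≥ e^{−δ₀n}.* Apply Lemma 4.10 to the n − 1 rows, with ω ranging over such rational directions a. Let E_a and F_{a,J} say that the rows and the mixed family, respectively, span the hyperplane orthogonal to a. Take Z_a from Lemma 4.9 b). Completing the z_i to a basis of the hyperplane gives the required inclusion. For fixed J, the events F_{a,J} are disjoint. This case has probability at most e^{−n}.

*Case 3: (1/2 + ε)^n < ρ(a) < e^{−δ₀n}.* By (T), the contribution to π_{n−1} is at most (1/2 + ε)^n e^{−δ₀n}.

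*Case 4: ρ(a) ≤ (1/2 + ε)^n.* The third property requires the span to contain a sign vector that is not a row up to sign. By Theorem 4.2, the rows allow this with probability at most e^{−c(n−1)}. The contribution is therefore at most e^{−c(n−1)}(1/2 + ε)^n.

Neither δ₀ nor c depends on ε. Choosing ε small gives π_{n−1} ≤ 2^{−n}e^{−c″n} for some c″ > 0, and (9) completes the proof. ∎

## V. DISCUSSION

For noiseless data and a fixed quantised model as above, the absolute minimum of K + 1 training signals noted in [1] is the true identifiability threshold. It holds for all bases at once. The passage from K to K + 1 signals is arithmetic in nature: the extra signal removes the large denominators that a spurious factorisation would need.

Several limits should be kept in mind. Criterion (1) fixes the scale by integrality, so our theorems say nothing about the minima of the unit-norm criterion in [1]. Solving (1) amounts to finding shortest independent vectors in a lattice, and we give no polynomial-time method for it. We also prove no stability under noise. The constant c is not optimised. In particular, Theorem 4.2 does not extend to hyperplanes the sharp asymptotic failure probability that [10] and [11] obtain for signs in higher codimension.

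It would be useful to know how small p may become as K grows, and how many additional signals compensate for a given level of noise. Alphabets that are not multiples of a set of integers call for a substitute for the group Γ. Overcomplete dictionaries need a further idea, since the data then no longer reveal the row space of X.

## REFERENCES

[1] R. Gribonval and K. Schnass, "Basis identification from random sparse samples," *Proc. SPARS*, 2009.

[2] R. Gribonval and K. Schnass, "Dictionary identification – sparse matrix-factorisation via ℓ₁-minimisation," *IEEE Trans. Inform. Theory*, 2010.

[3] S. Wu and B. Yu, "Local identifiability of ℓ₁-minimization dictionary learning: a sufficient and almost necessary condition," arXiv:1505.04363.

[4] Y. Wang, S. Wu and B. Yu, "Unique sharp local minimum in ℓ₁-minimization complete dictionary learning," arXiv:1902.08380.

[5] D. Spielman, H. Wang and J. Wright, "Exact recovery of sparsely-used dictionaries," *Proc. COLT*, 2012.

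[6] R. Adamczak, "A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries," arXiv:1601.02049.

[7] J. Błasiok and J. Nelson, "An improved analysis of the ER-SpUD dictionary learning algorithm," arXiv:1602.05719.

[8] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," arXiv:1808.08765.

[9] M. Slawski, M. Hein and P. Lutsik, "Matrix factorization with binary components," *Proc. NIPS*, 2013.

[10] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[11] J. Kahn, J. Komlós and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, 1995.

[12] K. Tikhomirov, "Singularity of random Bernoulli matrices," *Ann. of Math.*, vol. 191, 2020.

[13] V. Jain, A. Sah and M. Sawhney, "Singularity of discrete random matrices," *Geom. Funct. Anal.*, vol. 31, 2021.

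[14] A. A. Irmatov, "Singularity of {±1}-matrices and asymptotics of the number of threshold functions," preprint, 2020; "On linear-combinatorial problems associated with subspaces spanned by {±1}-vectors," preprint, 2024.

[15] H. H. Nguyen and M. M. Wood, "Random integral matrices: universality of surjectivity and the cokernel," *Invent. Math.*, vol. 228, 2022.

[16] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[17] T. Tao and V. Vu, "On random ±1 matrices: singularity and determinant," *Random Structures Algorithms*, vol. 28, 2006.

[18] K. Maples, "Cokernels of random matrices satisfy the Cohen–Lenstra heuristics," preprint, 2013.

[19] G. Livshyts, K. Tikhomirov and R. Vershynin, "The smallest singular value of inhomogeneous square random matrices," *Ann. Probab.*, vol. 49, 2021.

[20] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
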